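\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ITE}{\mathrm{ITE}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Hm}{H_{\max}}

\title{Individual Treatment Effect in Cross-Over Trials:\\ Prediction Intervals and Sharp Thresholds\\ for Random Response Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parallel-group trial does not identify the joint distribution of the two potential outcomes, and this limits every prediction interval for the individual treatment effect (ITE). Cross-over trials are the usual remedy. We study what they reveal when outcomes take finitely many values and the analyst assumes no carryover, but nothing about the stability of a subject over time. With two periods, sharp bounds follow from using the first period as a covariate. With three periods this already fails. For long trials we find the exact limits in a population model that the analyst does not assume. It has $e^{RT}$ response profiles over $T+1$ periods, drawn independently from a joint distribution $\pi$ of potential outcomes, together with a slowly vanishing fraction of random-effects subjects. With unlimited subjects, as $T\to\infty$ and for all but finitely many coverage levels, there are three regimes. If $R$ is below the larger marginal entropy, the shortest valid interval is a single point. If $R$ is above a second threshold, it is as long as in a parallel-group trial. In between, a subject's history predicts nothing, yet the identified set shrinks to $\pi$ and the interval is as short as if $\pi$ were known. The second threshold is a minimum expected log effective resistance in a bipartite network. It exceeds the first unless one potential outcome is a function of the other. Below it, the identified set stays small when a small fraction of outcomes is changed arbitrarily, and polynomially many subjects in the number of profiles suffice.
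\end{abstract}

\section{Introduction}

A randomized experiment reveals one potential outcome per subject. The distribution of the individual treatment effect (ITE) is therefore only partially identified \citep{fan2010}, and a prediction interval for the ITE has to allow for every way of pairing treated and untreated outcomes. \citet{zhang2025} work out the consequences for large parallel-group trials. For a binary outcome, they show that the only valid $95\%$ interval is $[-1,1]$ once both response rates lie strictly between $5\%$ and $95\%$. They mention two ways to do better: covariates, and information from a cross-over study. The first is well understood. The Fr\'echet bounds are applied within strata, and for a binary outcome they collapse to a point only if one potential outcome is perfectly predictable in each stratum \citep{kallus2022}; see \citet{lei2021} and \citet{ji2023} for inference. This paper is about the second.

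Arguments that use repeated periods usually add an assumption linking those periods. \citet{holland1986} discusses temporal stability, under which one period stands in for the counterfactual of another, and \citet{bodik2025} use cross-over data in this way to calibrate a cross-world correlation. \citet{senn2016} separates variance components in replicated cross-over designs. \citet{callaway2021} tightens bounds in panel data by assuming that a copula is stable over time, and \citet{gadbury2004} give bounds from matched designs. If we assume only the absence of carryover, the model is the local hidden variable model of a Bell experiment \citep{clauser1969,fine1982}, with periods in place of laboratories. The link between such models and potential outcomes is described by \citet{robins2015}.

One might expect that, with no linking assumption, earlier periods can only act as covariates. We show that they can do much more, and in a random population model we determine exactly when. Section~\ref{sec:short} shows that covariate adjustment is sharp with two periods but not with three. Section~\ref{sec:long} contains the main results. For finite-valued outcomes and a population built from $e^{RT}$ random response profiles, with a vanishing random-effects component, there are two sharp thresholds in $R$ as the number of periods grows. Outcomes can be predicted up to the larger marginal entropy. The joint distribution of the potential outcomes is identified in the limit up to a threshold given by effective resistances, which is typically larger. The proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:beyond} treats finite samples and non-random histories, and Section~\ref{sec:discussion} gives an example and the limitations.

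Our identified sets range over all populations without carryover. This differs from identification results for latent class models, which bound the number of classes \citep{allman2009}. The phenomenon is closer to the uniqueness of sparse nonnegative solutions of random linear systems \citep{donoho2005}, although here the linear system is a fixed tensor power. The proofs borrow several ideas: dual certificates from compressed sensing \citep{candes2006}, random coding with nearly orthogonal product vectors \citep{hausladen1996}, soft covering \citep{wyner1975}, the first-order condition of optimal design \citep{kiefer1960}, and a bounded polynomial from quantum query complexity \citep{beals2001,dewolf2008}.

\section{The limits to inference in short cross-over trials}\label{sec:short}

\subsection{Definition of the identified set and of a prediction interval}

Treatment is binary, and outcomes lie in a set $\cY\subset\mathbb{R}$ with $m\ge2$ elements. A \emph{type} is a pair $a=(a_0,a_1)\in\Omega=\cY^2$ of outcomes under control and under treatment. For $\cY=\{0,1\}$ the types $(0,0)$, $(0,1)$, $(1,0)$, $(1,1)$ are called Never Recover, Helped, Hurt and Always Recover.

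Each subject passes through $T$ periods followed by a target period. We assume \emph{no carryover}: the outcome in a period depends only on the treatment given in that period. Write $X=(X_1,\dots,X_T)\in\Omega^T$ for the subject's earlier types and $A=(Y_0,Y_1)$ for the type in the target period, so that
\[
\ITE=Y_1-Y_0 .
\]
We call $(A,X)$ the subject's \emph{profile}. A \emph{population} is any distribution $P$ on $\Omega^{T+1}$.

For $x\in\Omega^T$ and $d\in\{0,1\}^T$, let $x(d)=(x_{1,d_1},\dots,x_{T,d_T})$ be the outcomes seen under the treatment sequence $d$. A large trial that randomizes over all sequences reveals the distribution of $(X(d),Y_e)$ for every $d$ and every $e\in\{0,1\}$. We write $P\equiv Q$ if these distributions are the same under $P$ and $Q$, and we use the same notation for signed measures. The \emph{identified set} is
\[
\cI(P)=\{\text{distribution of }(Y_0,Y_1)\text{ under }Q:\ Q\text{ is a population and }Q\equiv P\}.
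\]
For a distribution $\pi$ on $\Omega$, let $\cF(\pi)$ be its Fr\'echet class, that is, all distributions on $\Omega$ with the same marginals $\pi_0,\pi_1$. This is the identified set in a parallel-group trial.

A \emph{prediction rule} chooses the treatment in each of the first $T$ periods as a function of the outcomes seen so far, and then reports an interval for the ITE. It may use the distributions revealed by the trial. It is \emph{valid} if it covers the ITE with probability at least $1-\alpha$ under every population $Q\equiv P$. Let $L_\alpha(P)$ be the smallest $\ell$ such that some valid rule reports only intervals of length at most $\ell$.

A function of the profile is \emph{observable} if it is a sum, over treatment sequences, of functions of the outcomes seen under each sequence. Such a function has the same mean under $P$ and $Q$ whenever $P\equiv Q$, even if it cannot be evaluated on any one subject. For a single period the observable functions are
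\[
V=\{b\mapsto u(b_0)-v(b_1)\ :\ u,v:\cY\to\mathbb{R}\},\qquad \dim V=2m-1 .
\]
For several periods they are the linear combinations of products with one factor from $V$ per period.

\subsection{When is it enough to use earlier periods as covariates?}

Let $T=1$. For $d\in\{0,1\}$, let $\cF_d$ be the set of distributions of $(Y_0',Y_1')$ over all triples $(Z,Y_0',Y_1')$ such that $(Z,Y_e')$ is distributed as $(X(d),Y_e)$ for $e=0,1$. This is the identified set obtained by adjusting for $X(d)$ as a covariate.

\begin{proposition}\label{prop:two}
In a two-period trial, $\cI(P)=\cF_0\cap\cF_1$.
\end{proposition}

\begin{proof}
Clearly $\cI(P)\subseteq\cF_0\cap\cF_1$. The reverse inclusion is the gluing argument of \citet{fine1982}. Given $\nu\in\cF_0\cap\cF_1$, draw $A$ from $\nu$. Then draw $X(0)$ and $X(1)$ independently given $A$, each from the conditional distribution of $Z$ in the corresponding triple. All four pairs $(X(d),Y_e)$ have the required distributions.
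\end{proof}

For a binary outcome, put $\mu_e^d=P(Y_e=1\mid X(d))$. Proposition~\ref{prop:two} and the Fr\'echet inequalities give the sharp bounds
\[
\max_{d}E(\mu_0^d-\mu_1^d)_+\ \le\ P(\text{Hurt})\ \le\ \min_d E\min\{\mu_0^d,\,1-\mu_1^d\}.
\]

\subsection{Can a third period reveal more than covariate adjustment?}

\begin{proposition}\label{prop:three}
There is a three-period population with binary outcomes for which $\ITE=0$ almost surely under every $Q\equiv P$, although given any observed history both response rates in the target period lie in $\{1/4,3/4\}$.
\end{proposition}

\begin{proof}
Let the four potential outcomes of the first two periods be independent fair bits. Recode them as signs $S_0,S_1$ and $U_0,U_1$, and consider the expression of \citet{clauser1969},
\[
g=\tfrac12(S_0U_0+S_0U_1+S_1U_0-S_1U_1)\in\{-1,1\}.
\]
Set $Y_0=Y_1=(1+g)/2$. Each function $(2Y_e-1)g$ is observable, is at most $1$, and has mean $1$. Hence $Y_0=Y_1$ under every $Q\equiv P$. On the other hand, $E(g\mid S_{d_1},U_{d_2})=\pm\frac12$ for all $d_1,d_2$.
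\end{proof}

Here the Fr\'echet bounds allow a quarter of every stratum to be Helped and a quarter to be Hurt. For $\alpha<1/4$ they give the trivial interval in every stratum, whereas $\{0\}$ is valid. The next section shows that such a gap needs no special algebraic structure.

\section{Sharp thresholds for long cross-over trials}\label{sec:long}

\subsection{Random profile model}

Fix a distribution $\pi$ on $\Omega$ and a rate $R>0$, and let $k=\lceil e^{RT}\rceil$. Draw profiles $(A^i,X^i)$, $i=1,\dots,k$, independently from the product distribution $\pi^{T+1}$. Let $P_k$ give mass $1/k$ to each. Thus subjects fall into $k$ classes, and the type of a class in one period is unrelated to its type in any other. The rate $R$ measures the heterogeneity of the population relative to the length of the trial.

We add a few subjects who belong to no class. Let $B$ be the random-effects population in which a subject draws a distribution on $\Omega$ uniformly from the simplex, and then draws $T+1$ types independently from it. The population is
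\begin{equation}\label{eq:model}
P=(1-\eta_T)P_k+\eta_TB,\qquad \eta_T\to0,\qquad T^{-1}\log\eta_T\to0 ;
\end{equation}
for example, $\eta_T=1/T$. The second component keeps the conclusions from resting on the exact absence of very rare response patterns.

Throughout, $m$, $\pi$ and $R$ are fixed and $T\to\infty$. The phrase \emph{with high probability} means with probability tending to one over the draw of the profiles. Convergence of sets is in probability, for the Hausdorff metric built on the total variation distance $\TV$.

\subsection{The two thresholds}

Let $H$ denote Shannon entropy, with natural logarithms. The first threshold is
\[
\Hm(\pi)=\max\{H(\pi_0),H(\pi_1)\}.
\]
For the second, view the types as the edges of a complete bipartite graph, with control outcomes on one side and treated outcomes on the other. Give edge $b$ the conductance $w(b)\ge0$. The effective resistance $r_w(a)$ between the two ends of edge $a$ is defined by
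\begin{equation}\label{eq:res}
\frac1{r_w(a)}=\min\Big\{\sum_{b\in\Omega}w(b)f(b)^2\ :\ f\in V,\ f(a)=1\Big\}.
\end{equation}

\begin{definition}[Identification threshold]
With $w$ ranging over the probability vectors on $\Omega$, let
\[
C(\pi)=\min_wJ(w),\qquad J(w)=\sum_{a:\,\pi(a)>0}\pi(a)\log r_w(a).
\]
\end{definition}

This is a convex program, like the minimization of total effective resistance studied by \citet{ghosh2008}. The following facts are proved in Appendix~\ref{app:C}.

\begin{proposition}\label{prop:C}
The function $J$ is convex and continuous from the simplex to $[0,\infty]$, and
\[
\Hm(\pi)\le C(\pi)\le\min\{H(\pi),\ \log(2m-1)\}.
\]
The first inequality is strict unless one potential outcome is a function of the other under $\pi$. If $\pi$ is uniform, then $\Hm(\pi)=\log m$ and $C(\pi)=\log(2m-1)$.
\end{proposition}

\subsection{When is the joint distribution of the potential outcomes identified?}

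We allow subjects to deviate from their class. A population $P'$ is a \emph{$(\delta,\eta)$-perturbation} of $P_k$ if the two can be coupled so that, with probability at least $1-\eta$, the target types agree and the earlier types differ in at most $\delta T$ periods.

\begin{theorem}\label{thm:main}
Consider the random profile model with any $m\ge2$ and any $\pi$.
\begin{enumerate}
\item[(a)] If $R<C(\pi)$, then $\cI(P)\to\{\pi\}$. More strongly, there is $\delta>0$ such that, with high probability,
\[
\sup_{\nu\in\cI(P')}\TV(\nu,\pi)\le6\eta+o(1)
\]
uniformly over all $\eta\in[0,1]$ and all $(\delta,\eta)$-perturbations $P'$ of $P_k$.
\item[(b)] If $R>C(\pi)$, then $\cI(P)\to\cF(\pi)$. More strongly, with high probability there is a population $B'$ with
\[
P\equiv(1-\eta_T)\pi^{T+1}+\eta_TB' .
\]
\end{enumerate}
\end{theorem}

The transition is all or nothing. Below $C(\pi)$ the trial recovers the whole joint distribution in the limit, and with it the distribution of the ITE. Above $C(\pi)$ it recovers only the two marginals.

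\subsection{How short can a valid prediction interval be?}

For a set $\mathcal S$ of distributions on $\Omega$, let $\ell_\alpha(\mathcal S)$ be the smallest length of an interval $I$ with $\nu(\ITE\in I)\ge1-\alpha$ for all $\nu\in\mathcal S$. Then $\ell_\alpha(\{\pi\})$ is the length available to an oracle who knows the joint distribution, and $\ell_\alpha(\cF(\pi))$ is the parallel-group length studied by \citet{zhang2025}. Call $\alpha\in(0,1)$ \emph{exceptional} if it equals $\pi(\ITE\notin I)$ or $\max_{\nu\in\cF(\pi)}\nu(\ITE\notin I)$ for some interval $I$. There are finitely many such levels.

\begin{theorem}\label{thm:intervals}
In the random profile model, if $\alpha$ is not exceptional, then with high probability
\[
L_\alpha(P)=
\begin{cases}
0 & \text{if } R<\Hm(\pi),\\
\ell_\alpha(\{\pi\}) & \text{if } \Hm(\pi)<R<C(\pi),\\
\ell_\alpha(\cF(\pi)) & \text{if } R>C(\pi).
\end{cases}
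\]
Moreover, if $R>\Hm(\pi)$, then with high probability and uniformly over all rules, the joint distribution of $(Y_0,Y_1)$ and the observed history is within $o(1)$ in total variation of one under which they are independent.
\end{theorem}

In the middle regime the history is asymptotically worthless as a covariate, however the treatments are chosen. The trial nevertheless closes the entire gap between the parallel-group interval and the oracle interval.

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:intervals}}\label{sec:proofs}

Write $C=C(\pi)$, and let $\dist$ be the Hamming distance on $\Omega^T$. We will use two published results.

\begin{theorem}[\citealp{freedman1975}]\label{thm:freedman}
Let $M$ be a finite sum of martingale differences, each at most $h$ in absolute value, whose conditional variances sum to at most $v$. Then $\Pr(|M|\ge u)\le2\exp\{-u^2/(2v+2hu)\}$ for $u>0$.
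\end{theorem}

\begin{theorem}[\citealp{beals2001,dewolf2008}]\label{thm:poly}
There is an absolute constant $c_0$ such that, for all integers $1\le s\le T$, some real multilinear polynomial $p$ of degree at most $c_0\sqrt{sT}$ satisfies $|p|\le1$ on $\{-1,1\}^T$, and $p(\zeta)=\prod_t\zeta_t$ at every $\zeta\in\{-1,1\}^T$ with at most $s$ negative coordinates.
\end{theorem}

Theorem~\ref{thm:poly} combines two facts. A quantum algorithm with $O(\sqrt{sT})$ queries finds all negative coordinates with certainty when there are at most $s$ \citep[see][]{dewolf2008}. The output probabilities of an algorithm with $q$ queries are polynomials of degree at most $2q$ \citep{beals2001}. One takes $p$ to be the expectation of $(-1)^{\text{number found}}$.

\subsection{Electrical potentials}

For $w>0$, let $K_a\in V$ be the unique minimizer in \eqref{eq:res}. Then $K_a(b)$ is the voltage across edge $b$ when a unit voltage is applied across edge $a$.

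\begin{lemma}\label{lem:network}
For every $w>0$ and $a\in\Omega$,
\begin{gather}
\sum_bw(b)\,r_w(a)K_a(b)f(b)=f(a)\quad\text{for all }f\in V,\label{eq:repro}\\
|K_a(b)|<1\quad\text{for all }b\ne a.\label{eq:max}
\end{gather}
For every $\varepsilon>0$ there is a probability vector $w>0$ such that $J(w)\le C+\varepsilon$ and
\begin{equation}\label{eq:psi}
\psi(b):=\sum_a\pi(a)\,r_w(a)K_a(b)^2\le e^{\varepsilon}\quad\text{for all }b\in\Omega.
\end{equation}
\end{lemma}

\begin{proof}
In the inner product weighted by $w$, the minimizer $K_a$ has squared norm $1/r_w(a)$ and is orthogonal to every element of $V$ that vanishes at $a$. Applying this to $f-f(a)K_a$ gives \eqref{eq:repro}.

Inequality \eqref{eq:max} is the maximum principle. Write $K_a(b)=u(b_0)-v(b_1)$ with $u(a_0)=1$ and $v(a_1)=0$, and call the other values of $u$ and $v$ free. By minimality, each free value of $u$ is an average, with positive weights, of all values of $v$, and vice versa. Suppose a free value is the largest, or the smallest, of all $2m$ values. Then all values on the opposite side equal it. One of these is free because $m\ge2$, so all $2m$ values are equal, which is false. Hence the free values lie in $(0,1)$. Every edge $b\neq a$ has a free end, and \eqref{eq:max} follows.

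For the last claim, take $\lambda>0$ and minimize $J(w)+\lambda\sum_b\log(1/w(b))$ over positive probability vectors. A minimizer $w_\lambda$ exists because $J\ge0$ and the penalty diverges at the boundary. The penalty is nonnegative and $J$ is continuous, so $J(w_\lambda)\to C$ as $\lambda\to0$. Differentiating \eqref{eq:res} gives $\partial(1/r_w(a))/\partial w(b)=K_a(b)^2$, and hence $\partial J/\partial w(b)=-\psi(b)$. At $w_\lambda$ the quantity $\psi(b)+\lambda/w(b)$ is therefore constant in $b$. Since $\sum_bw(b)\psi(b)=1$, the constant is $1+\lambda m^2$. Now take $\lambda$ small.
\end{proof}

Given $R\ne C$, fix $\varepsilon>0$ with $|R-C|>4\varepsilon$, and fix $w$ as in Lemma~\ref{lem:network}. Write $r=r_w$, and $r(x)=\prod_tr(x_t)$ for $x\in\Omega^T$. Let $\tau_x$ be the empirical distribution of $x_1,\dots,x_T$. Recall that
\begin{equation}\label{eq:types}
\nu^T(x)=\exp\{-TH(\tau_x)-T\,\KL(\tau_x\|\nu)\}
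\end{equation}
for every distribution $\nu$ on $\Omega$. Define the typical set $\cT=\{x:\KL(\tau_x\|\pi)\le\xi\}$. We have $C\le J(w)\le C+\varepsilon$ and $H(\pi)\ge C$. By Pinsker's inequality and continuity, we can therefore fix $\xi>0$ so small that
\begin{equation}\label{eq:typical}
e^{(C-\varepsilon)T}\le r(x)\le e^{(C+2\varepsilon)T}
\quad\text{and}\quad
\pi^T(x)\le e^{-(C-\varepsilon)T}\qquad\text{for all }x\in\cT .
\end{equation}
By the law of large numbers, $\pi^T(\cT)\to1$.

\subsection{Proof of Theorem \ref{thm:main}(a)}

The main step is to build observable functions of the earlier types that act like indicators of the target type. They must be bounded at every sequence, because a competing population may put its mass anywhere.

\begin{lemma}\label{lem:labels}
Let $R<C$. There is $\delta>0$ such that, with high probability, there are observable functions $g_a:\Omega^T\to\mathbb R$, $a\in\Omega$, and a set of $(1-o(1))k$ \emph{kept} indices, with
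\begin{gather}
\sum_a|g_a(z)|\le1\quad\text{for all }z\in\Omega^T,\label{eq:g1}\\
g_a(z)=\one\{A^i=a\}+O(1/T)\quad\text{whenever $i$ is kept and }\dist(z,X^i)\le\delta T.\label{eq:g2}
\end{gather}
The error term is uniform in $a$, $i$ and $z$.
\end{lemma}

\begin{proof}
\emph{Step 1: constants.} Choose $\rho>0$ so small that a Hamming ball of radius $2\rho T$ has at most $e^{\varepsilon T}$ points. Since $k\le2e^{(C-4\varepsilon)T}$, \eqref{eq:typical} gives
\begin{equation}\label{eq:ball}
k\,\pi^T\{x\in\cT:\dist(x,z)\le2\rho T\}\le2e^{-2\varepsilon T}\quad\text{for all }z.
\end{equation}
By \eqref{eq:max} there is $\gamma\in(0,1)$ with $|K_a(b)|\le\gamma$ for all $a\ne b$. Let $\bar r=\max_ar(a)\ge1$. Put $q=c_0\sqrt\delta\,T$, and let $N$ be the number of subsets of $\{1,\dots,T\}$ with at most $q$ elements. As $\delta\to0$, both $q/T$ and $T^{-1}\log N$ tend to zero uniformly in $T$. So we can fix $\delta\in(0,\rho)$ with
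\begin{equation}\label{eq:delta}
N^2\bar r^{\,q}\le e^{\varepsilon T},\qquad N\gamma^{\rho T-q}\le\gamma^{\rho T/2}.
\end{equation}

\emph{Step 2: a function that detects one profile.} Take $p$ from Theorem~\ref{thm:poly} with $s=\lfloor\delta T\rfloor$, and write $p(\zeta)=\sum_{|S|\le q}c_S\prod_{t\in S}\zeta_t$. The $c_S$ are Fourier coefficients of a function bounded by $1$, so $|c_S|\le1$. Define
\[
F(\zeta)=\sum_{|S|\le q}c_S\prod_{t\notin S}\zeta_t .
\]
On $\{-1,1\}^T$ this equals $p(\zeta)\prod_t\zeta_t$. For $\zeta\in[-1,1]^T$, multilinearity shows that $F(\zeta)$ is the mean of $F$ at independent random signs with means $\zeta_t$. Hence $|F|\le1$ on $[-1,1]^T$, and $F(\zeta)=1$ whenever at most $s$ coordinates differ from $1$. Now set
\[
\Phi_x(z)=F\big(K_{x_1}(z_1),\dots,K_{x_T}(z_T)\big).
\]
This is an observable function of $z$, because $F$ is multilinear. By \eqref{eq:max} and \eqref{eq:delta}, it satisfies $|\Phi_x|\le1$ and
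\begin{equation}\label{eq:Phi}
\Phi_x(z)=1\ \text{ if }\dist(x,z)\le\delta T,\qquad
|\Phi_x(z)|\le\gamma^{\rho T/2}\ \text{ if }\dist(x,z)>\rho T.
\end{equation}
Let $X\sim\pi^T$. For any $z$ and any $S$ with $|S|\le q$, \eqref{eq:typical} and \eqref{eq:psi} give
\[
E\Big[\one\{X\in\cT\}\prod_{t\notin S}K_{X_t}(z_t)^2\Big]
\le e^{-(C-\varepsilon)T}E\Big[r(X)\prod_{t\notin S}K_{X_t}(z_t)^2\Big]
\le\bar r^{\,q}e^{-(C-2\varepsilon)T}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:delta},
\begin{equation}\label{eq:var}
k\,E\big[\one\{X\in\cT\}\Phi_X(z)^2\big]\le kN^2\bar r^{\,q}e^{-(C-2\varepsilon)T}\le2e^{-\varepsilon T}\quad\text{for all }z.
\end{equation}

\emph{Step 3: summing over profiles.} Keep index $i$ if $X^i\in\cT$ and $\dist(X^i,X^j)>2\rho T$ for all $j<i$. By \eqref{eq:ball}, the expected fraction of indices not kept is at most $\pi^T(\cT^c)+2e^{-2\varepsilon T}$. So this fraction is $o(1)$ with high probability.

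Let $I_{ia}$ indicate that $i$ is kept and $A^i=a$. Let $E_{i-1}$ denote expectation given the first $i-1$ profiles, and define
\[
\tilde g_a(z)=\sum_{i=1}^k\Big(I_{ia}\Phi_{X^i}(z)-E_{i-1}\big[I_{ia}\Phi_{X^i}(z)\big]\Big).
\]
For every realization of the profiles this is a linear combination of the functions $\Phi_x$, so it is observable.

Fix $a$ and $z$. Split $\Phi_{X^i}(z)$ in both terms into a near part, where $\dist(X^i,z)\le\rho T$, and a far part. The far parts form a sum of martingale differences. These are bounded by $2\gamma^{\rho T/2}$ by \eqref{eq:Phi}, and their conditional variances sum to at most $2e^{-\varepsilon T}$ by \eqref{eq:var}. By Theorem~\ref{thm:freedman}, the probability that this sum exceeds $1/T$ in absolute value is doubly exponentially small in $T$. A union bound therefore covers all $m^{2T+2}$ pairs $(a,z)$. By \eqref{eq:ball}, the conditional expectations of the near parts sum to at most $2e^{-2\varepsilon T}$ in absolute value. Thus, with high probability and uniformly in $a$ and $z$,
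\[
\tilde g_a(z)=\sum_{i=1}^kI_{ia}\Phi_{X^i}(z)\,\one\{\dist(X^i,z)\le\rho T\}+O(1/T).
\]
At most one kept index has $\dist(X^i,z)\le\rho T$. Hence $\sum_a|\tilde g_a(z)|\le1+O(1/T)$ for all $z$, and $\tilde g_a$ satisfies \eqref{eq:g2} by \eqref{eq:Phi}. Dividing every $\tilde g_a$ by $\max\{1,\max_z\sum_a|\tilde g_a(z)|\}$ gives the required functions.
\end{proof}

We now work on the event of Lemma~\ref{lem:labels}. For $S\subseteq\Omega$, define an observable function of the whole profile $(b,z)$ by
\begin{equation}\label{eq:cert}
f_S(b,z)=\sum_{a}g_a(z)\Big[\one\{a\in S\}+\one\{b_0=a_0\}+\one\{b_1=a_1\}\Big]-2 .
\end{equation}
The bracket equals $2+\one\{b\in S\}$ when $a=b$, and lies in $[0,2]$ otherwise. So \eqref{eq:g1} gives
\[
-5\le f_S(b,z)\le\one\{b\in S\}\quad\text{for all }(b,z).
\]
By \eqref{eq:g2}, $f_S(A^i,z)=\one\{A^i\in S\}+O(1/T)$ whenever $i$ is kept and $\dist(z,X^i)\le\delta T$.

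Let $P'$ be a $(\delta,\eta)$-perturbation of $P_k$. Under the coupling, the last identity applies outside an event of probability at most $\eta+o(1)$. On that event $f_S$ falls short of the indicator by at most $6$. Also $P_k(A\in S)=\pi(S)+o(1)$ with high probability. Therefore every population $Q\equiv P'$ satisfies
\begin{equation}\label{eq:chain}
Q(A\in S)\ \ge\ E_Qf_S\ =\ E_{P'}f_S\ \ge\ \pi(S)-6\eta-o(1).
\end{equation}
Maximizing over $S$ gives the bound in total variation. Finally, $P$ is a $(\delta,\eta_T)$-perturbation of $P_k$, so $\cI(P)\to\{\pi\}$. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}

Here we use the same potentials to spread each profile over all sequences without changing the data. Put
\[
G(x,z)=\prod_{t}r(x_t)K_{x_t}(z_t).
\]
By \eqref{eq:repro}, $\sum_zw^T(z)G(x,z)f(z)=f(x)$ for every product $f$ of elements of $V$, and so for every observable $f$. In other words,
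\begin{equation}\label{eq:spread}
\text{the point mass at $x$ is equivalent to the signed measure } z\mapsto w^T(z)G(x,z).
\end{equation}
With $X\sim\pi^T$, define
\[
Z(a,z)=\frac1k\sum_{i=1}^k\one\{A^i=a,\ X^i\in\cT\}G(X^i,z)-\pi(a)E\big[\one\{X\in\cT\}G(X,z)\big].
\]
For $x\in\cT$, \eqref{eq:max} and \eqref{eq:typical} give $|G(x,z)|\le e^{(C+2\varepsilon)T}$. By \eqref{eq:typical} and \eqref{eq:psi},
\[
E\big[\one\{X\in\cT\}G(X,z)^2\big]\le e^{(C+2\varepsilon)T}\prod_t\psi(z_t)\le e^{(C+3\varepsilon)T}.
\]
Since $k\ge e^{(C+4\varepsilon)T}$, Theorem~\ref{thm:freedman} applies to $Z(a,z)$ with $h=2e^{-\varepsilon T}$ and $v=e^{-\varepsilon T}$. A union bound gives, with high probability,
\begin{equation}\label{eq:Z}
\max_{a,z}|Z(a,z)|\le e^{-\varepsilon T/4}.
\end{equation}

Apply \eqref{eq:spread} to the restriction of $P_k-\pi^{T+1}$ to $\Omega\times\cT$, and leave the rest in place. This gives $P_k\equiv\pi^{T+1}+\sigma$, where
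\[
\sigma(a,z)=w^T(z)Z(a,z)+\one\{z\notin\cT\}\big(P_k(a,z)-\pi(a)\pi^T(z)\big).
\]
By \eqref{eq:types} and \eqref{eq:Z},
\[
\sigma(a,z)\ge-\big(e^{-\varepsilon T/4}+e^{-\xi T}\big)e^{-TH(\tau_z)}.
\]

The random-effects subjects absorb this negative part. The population $B$ gives equal mass to each of the at most $(T+2)^{m^2}$ vectors of type counts, and is uniform given the counts. At most $(T+1)e^{TH(\tau_z)}$ profiles have the same counts as $(a,z)$. Hence
\[
B(a,z)\ge(T+2)^{-m^2-1}e^{-TH(\tau_z)}.
\]
Because $\eta_T=e^{-o(T)}$, the measure $B'=B+(1-\eta_T)\sigma/\eta_T$ is nonnegative for large $T$. Equivalence preserves total mass, so $\sigma$ has mass zero and $B'$ is a population. We conclude that $P\equiv(1-\eta_T)\pi^{T+1}+\eta_TB'$.

For any choice of $\nu_z\in\cF(\pi)$, $z\in\Omega^T$, the measure $\nu_z(a)\pi^T(z)$ is equivalent to $\pi^{T+1}$. Therefore
\begin{equation}\label{eq:rival}
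Q(a,z)=(1-\eta_T)\nu_z(a)\pi^T(z)+\eta_TB'(a,z)\quad\text{satisfies}\quad Q\equiv P.
\end{equation}
Taking $\nu_z$ constant shows that every element of $\cF(\pi)$ is within $\eta_T$ of $\cI(P)$. Conversely, the elements of $\cI(P)$ have marginals within $o(1)$ of $\pi_0$ and $\pi_1$. Correcting each coordinate by a maximal coupling shows that they are within $o(1)$ of $\cF(\pi)$. \qed

\begin{remark}\label{rem:uniform}
For uniform $\pi$ the random-effects component is not needed. Take $w=\pi$ and $\cT=\Omega^T$, so that $r=2m-1$ and $\psi=1$. Then \eqref{eq:Z} gives $\pi^{T+1}+\sigma\ge(1-m^2e^{-\varepsilon T/4})\pi^{T+1}$, and so $\cI(P_k)\to\cF(\pi)$ when $R>\log(2m-1)$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:intervals}}

\emph{Case 1: $R<\Hm$.} Give the treatment with the larger marginal entropy in every period, and call this sequence $d$. Choose $\varepsilon'>0$ with $R<\Hm-\varepsilon'$. With probability $1-o(1)$, the value of $X^i(d)$ is one whose probability is at most $e^{-(\Hm-\varepsilon')T}$. So the probability that another index gives the same history is at most $o(1)+ke^{-(\Hm-\varepsilon')T}=o(1)$.

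Let $\hat a=A^i$ if the observed history matches exactly one index $i$, and let $\hat a$ be a fixed type otherwise. With high probability $P(A\ne\hat a)=o(1)$. Each event $\{Y_e\ne\hat a_e\}$ is determined by $(X(d),Y_e)$, so $Q(A\ne\hat a)\le2P(A\ne\hat a)$ for every $Q\equiv P$. The singleton $\{\hat a_1-\hat a_0\}$ is therefore valid.

\emph{Near independence when $R>\Hm$.} Choose $\varepsilon'>0$ with $R>\Hm+2\varepsilon'$. Call a history $(d,y)$ heavy if $p(d,y):=\prod_t\pi_{d_t}(y_t)\ge e^{-(\Hm+\varepsilon')T}$. For a heavy history and $\pi(a)>0$, the count $kP_k(A=a,X(d)=y)$ is binomial with mean at least $\pi(a)e^{\varepsilon'T}$. By Theorem~\ref{thm:freedman} and a union bound, with high probability
\[
P_k(A=a,\ X(d)=y)\ge(1-1/T)\,\pi(a)\,p(d,y)\quad\text{for all $a$ and all heavy }(d,y).
\]
Under $\pi^{T+1}$ and any rule, the terms $-\log\pi_{d_t}(y_t)$ are bounded and have conditional means at most $\Hm$. So the history is heavy with probability $1-o(1)$, uniformly over rules. If a rule is consistent with $(d,y)$, it produces this history exactly on the event $\{X(d)=y\}$. It follows that the joint distributions of $A$ and the history under $P$ and under $\pi^{T+1}$ are within $o(1)$, uniformly over rules. Under $\pi^{T+1}$ they are independent. This proves the last claim of the theorem.

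\emph{Case 2: $\Hm<R<C$.} Take an interval that attains $\ell_\alpha(\{\pi\})$. Its coverage under $\pi$ is strictly above $1-\alpha$, since $\alpha$ is not exceptional. By Theorem~\ref{thm:main}(a), always reporting it is valid with high probability.

Conversely, the ITE takes finitely many values. So there is $\kappa>0$ such that every shorter interval has coverage at most $1-\alpha-\kappa$ under $\pi$. By near independence, a rule that reports only such intervals has coverage at most $1-\alpha-\kappa+o(1)$ under $P$.

\emph{Case 3: $R>C$.} In the same way, an interval that attains $\ell_\alpha(\cF(\pi))$ is valid with high probability, because $\cI(P)\to\cF(\pi)$.

Conversely, there is $\kappa>0$ such that every shorter interval has coverage at most $1-\alpha-\kappa$ under some element of $\cF(\pi)$. The interval reported by a rule is determined by the earlier types $z$. If all these intervals are shorter, choose such an element $\nu_z$ for each $z$. Under the population \eqref{eq:rival} the coverage is then at most $1-\alpha-\kappa+\eta_T$, so the rule is not valid for large $T$. \qed

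\section{Beyond infinite samples and random histories}\label{sec:beyond}

\subsection{How many subjects are needed?}

Sample $n$ subjects independently, and assign treatment by a fair coin in every period. For a population $Q$, let $O(Q)$ be the distribution of one subject's treatments and outcomes, and let $\widehat O$ be the empirical distribution. Fix $\beta\in(0,1)$ and put
\[
\Delta_n=\sqrt{(2m)^{T+1}/n}+\sqrt{2\log(1/\beta)/n}.
\]
Let $\widehat{\cI}$ be the set of distributions of $(Y_0,Y_1)$ under populations $Q$ with $\|O(Q)-\widehat O\|_1\le\Delta_n$. This construction uses neither $\pi$, nor $k$, nor the profiles. Bounds on any ITE probability over $\widehat{\cI}$ are linear programs.

\begin{proposition}\label{prop:sample}
For every population $P'$ and every $n$, we have $\cI(P')\subseteq\widehat{\cI}$ with probability at least $1-\beta$. Suppose also that $R<C(\pi)$ and $n/(18m)^T\to\infty$, and take $\delta$ from Theorem~\ref{thm:main}(a). With high probability, the following holds for every $(\delta,\eta)$-perturbation $P'$ of $P_k$: with probability at least $1-\beta$ over a sample from $P'$, every $\nu\in\widehat{\cI}$ has $\TV(\nu,\pi)\le6\eta+o(1)$.
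\end{proposition}

\begin{proof}
There are $(2m)^{T+1}$ possible records, so $E\|\widehat O-O(P')\|_1\le\sqrt{(2m)^{T+1}/n}$. By the bounded differences inequality, $\|\widehat O-O(P')\|_1\le\Delta_n$ with probability at least $1-\beta$. This gives the first claim.

Fix $y^*\in\cY$. For $f:\Omega\to\mathbb R$, define a function of one period's treatment and outcome by
\[
\Lambda f(0,y)=2f(y,y^*)-f(y^*,y^*),\qquad \Lambda f(1,y)=2f(y^*,y)-f(y^*,y^*).
\]
If $f\in V$, then $\frac12\Lambda f(0,b_0)+\frac12\Lambda f(1,b_1)=f(b)$. The matrix of $\Lambda$ has absolute row sums at most $3$. Applying $\Lambda$ in every period shows that each observable $f$ has an unbiased estimator bounded by $3^{T+1}\|f\|_\infty$. On the event above, every $Q$ used in $\widehat{\cI}$ therefore satisfies
\[
|E_Qf_S-E_{P'}f_S|\le5\cdot3^{T+1}\cdot2\Delta_n=o(1)
\]
for the functions \eqref{eq:cert}. Use this in place of the equality in \eqref{eq:chain}.
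\end{proof}

For fixed $m$ and $R$, both the sample size and the size of the linear programs are polynomial in $k$. Some power of $k$ is necessary. If $n=o(\sqrt k)$, then with high probability no two subjects come from the same class. Averaged over the profiles, the distribution of the data then depends on $\pi$ only through its marginals, up to $o(1)$ in total variation.

\subsection{Can structured histories raise the threshold?}

The next result allows any dependence between periods and between classes in the earlier types. It shows that, for random target types, no such structure gives identification above $C(\pi)$ that is stable under small perturbations.

\begin{proposition}\label{prop:any}
Let $R>C(\pi)$. Let $x^1,\dots,x^k\in\Omega^T$ be arbitrary fixed sequences with $\max_i\TV(\tau_{x^i},\pi)\to0$, and draw $A^1,\dots,A^k$ independently from $\pi$. Let $\widetilde P$ give mass $1/k$ to each $(A^i,x^i)$. Then there are populations $P'$ such that $\TV(P',\widetilde P)\to0$ and $\cI(P')\to\cF(\pi)$ in probability.
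\end{proposition}

\begin{proof}
Let $\mu$ be the empirical distribution of the $x^i$. By \eqref{eq:spread}, $\widetilde P\equiv\pi\otimes\mu+\sigma$, where
\[
\sigma(a,z)=w^T(z)\,\frac1k\sum_i\big(\one\{A^i=a\}-\pi(a)\big)G(x^i,z).
\]
We have $\sum_zw^T(z)G(x,z)^2=r(x)$, and $r(x^i)\le e^{(C+2\varepsilon)T}$ for large $T$. By independence and the Cauchy--Schwarz inequality,
\[
E\sum_z|\sigma(a,z)|\le\Big(k^{-2}\sum_ir(x^i)\Big)^{1/2}\le e^{-\varepsilon T}.
\]
So the common mass $\lambda$ of the positive and negative parts $\sigma^\pm$ tends to zero in probability. Put $P'=(\widetilde P+\sigma^-)/(1+\lambda)$. Then $P'\equiv(\nu\otimes\mu+\sigma^+)/(1+\lambda)$ for every $\nu\in\cF(\pi)$. The conclusion follows as at the end of the proof of Theorem~\ref{thm:main}(b).
\end{proof}

\section{Discussion of prediction versus identification}\label{sec:discussion}

With ordinary covariates, bounds on the ITE improve only if the covariates help to predict an outcome. Theorem~\ref{thm:intervals} shows that a cross-over trial is not subject to this limit. Different subjects receive different sequences, so the trial can average functions such as \eqref{eq:cert}, which involve both potential outcomes from every period.

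\subsection{Synthetic example}

Let the outcome be binary. Let $\pi$ give mass $1/3$ to each of Never Recover, Helped and Always Recover, and none to Hurt. The response rates are $1/3$ and $2/3$, so $e^{\Hm}=3/2^{2/3}\approx1.89$. A parallel-group trial cannot exclude that a third of the subjects are Hurt.

The network is a cycle with four edges. Give conductance $1/10$ to Hurt and $3/10$ to the other types. For $a$ in the support of $\pi$ we find $r_w(a)=25/9$. Also $|K_a(b)|$ equals $3/5$ at Hurt and $1/5$ at the remaining two types $b\ne a$. It follows that $\psi(b)=1$ for all $b$, so $w$ minimizes the convex function $J$. Hence $e^{C(\pi)}=25/9\approx2.78$. Table~\ref{tab:example} shows the three regimes. In the middle one, the trial establishes that almost nobody is hurt, although a subject's history says almost nothing about whether that subject will recover.

\begin{table}[h]
\centering
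\begin{tabular}{lccc}
\toprule
Growth factor $e^R$ & History predicts outcome & Bounds on $P(\text{Hurt})$ & $95\%$ interval\\
\midrule
below $1.89$ & yes & $\{0\}$ & $\{0\}$ or $\{1\}$\\
between $1.89$ and $2.78$ & no & $\{0\}$ & $[0,1]$\\
above $2.78$ & no & $[0,1/3]$ & $[-1,1]$\\
\bottomrule
\end{tabular}
\caption{Limits as $T\to\infty$ in model \eqref{eq:model} for the synthetic example. The thresholds are rounded.}
\label{tab:example}
\end{table}

\subsection{Further discussion}

The middle regime tolerates noise. Suppose each potential outcome is misclassified independently, and each type is changed with probability at most $\theta<\delta$. The result is a $(\delta,\theta+o(1))$-perturbation, so every identified distribution is within $6\theta+o(1)$ of $\pi$. The history remains uninformative, because once the noise is fixed, a rule based on the noisy history is a rule based on the original one.

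The results have clear limits. The random profile model is stylized, and we make no claim at the two thresholds themselves. Apart from the uniform case in Remark~\ref{rem:uniform}, our proof of Theorem~\ref{thm:main}(b) uses the random-effects component, and we do not know the exact threshold for general $\pi$ when $\eta_T=0$. We also do not determine the threshold under a fixed, large amount of noise. Finally, a sample size polynomial in $k$ is exponential in $T$. The theorems therefore describe what cross-over data can reveal in principle, and they are not a design recommendation. Propositions~\ref{prop:two} and~\ref{prop:three} apply to short trials, and the coverage guarantee in Proposition~\ref{prop:sample} holds for every population without carryover.

\begin{thebibliography}{99}

\bibitem[Allman et al.(2009)]{allman2009}
Allman, E.~S., Matias, C. and Rhodes, J.~A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics} 37, 3099--3132.

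\bibitem[Beals et al.(2001)]{beals2001}
Beals, R., Buhrman, H., Cleve, R., Mosca, M. and de Wolf, R. (2001). Quantum lower bounds by polynomials. \emph{Journal of the ACM} 48, 778--797.

\bibitem[Bodik et al.(2025)]{bodik2025}
Bodik, J., Huang, Y. and Yu, B. (2025). Cross-world assumption and refining prediction intervals for individual treatment effects. arXiv:2507.12581.

\bibitem[Callaway(2021)]{callaway2021}
Callaway, B. (2021). Bounds on distributional treatment effect parameters using panel data with an application on job displacement. \emph{Journal of Econometrics} 222, 861--881.

\bibitem[Cand\`es et al.(2006)]{candes2006}
Cand\`es, E.~J., Romberg, J. and Tao, T. (2006). Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. \emph{IEEE Transactions on Information Theory} 52, 489--509.

\bibitem[Clauser et al.(1969)]{clauser1969}
Clauser, J.~F., Horne, M.~A., Shimony, A. and Holt, R.~A. (1969). Proposed experiment to test local hidden-variable theories. \emph{Physical Review Letters} 23, 880--884.

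\bibitem[de Wolf(2008)]{dewolf2008}
de Wolf, R. (2008). A note on quantum algorithms and the minimal degree of $\varepsilon$-error polynomials for symmetric functions. \emph{Quantum Information and Computation} 8, 943--950.

\bibitem[Donoho and Tanner(2005)]{donoho2005}
Donoho, D.~L. and Tanner, J. (2005). Sparse nonnegative solution of underdetermined linear equations by linear programming. \emph{Proceedings of the National Academy of Sciences} 102, 9446--9451.

\bibitem[Fan and Park(2010)]{fan2010}
Fan, Y. and Park, S.~S. (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. \emph{Econometric Theory} 26, 931--951.

\bibitem[Fine(1982)]{fine1982}
Fine, A. (1982). Hidden variables, joint probability, and the Bell inequalities. \emph{Physical Review Letters} 48, 291--295.

\bibitem[Freedman(1975)]{freedman1975}
Freedman, D.~A. (1975). On tail probabilities for martingales. \emph{Annals of Probability} 3, 100--118.

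\bibitem[Gadbury et al.(2004)]{gadbury2004}
Gadbury, G.~L., Iyer, H.~K. and Albert, J.~M. (2004). Individual treatment effects in randomized trials with binary outcomes. \emph{Journal of Statistical Planning and Inference} 121, 163--174.

\bibitem[Ghosh et al.(2008)]{ghosh2008}
Ghosh, A., Boyd, S. and Saberi, A. (2008). Minimizing effective resistance of a graph. \emph{SIAM Review} 50, 37--66.

\bibitem[Hausladen et al.(1996)]{hausladen1996}
Hausladen, P., Jozsa, R., Schumacher, B., Westmoreland, M. and Wootters, W.~K. (1996). Classical information capacity of a quantum channel. \emph{Physical Review A} 54, 1869--1876.

\bibitem[Holland(1986)]{holland1986}
Holland, P.~W. (1986). Statistics and causal inference. \emph{Journal of the American Statistical Association} 81, 945--960.

\bibitem[Ji et al.(2023)]{ji2023}
Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

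\bibitem[Kallus(2022)]{kallus2022}
Kallus, N. (2022). What's the harm? Sharp bounds on the fraction negatively affected by treatment. \emph{Advances in Neural Information Processing Systems} 35.

\bibitem[Kiefer and Wolfowitz(1960)]{kiefer1960}
Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics} 12, 363--366.

\bibitem[Lei and Cand\`es(2021)]{lei2021}
Lei, L. and Cand\`es, E.~J. (2021). Conformal inference of counterfactuals and individual treatment effects. \emph{Journal of the Royal Statistical Society, Series B} 83, 911--938.

\bibitem[Robins et al.(2015)]{robins2015}
Robins, J.~M., VanderWeele, T.~J. and Gill, R.~D. (2015). A proof of Bell's inequality in quantum mechanics using causal interactions. \emph{Scandinavian Journal of Statistics} 42, 329--335.

\bibitem[Senn(2016)]{senn2016}
Senn, S. (2016). Mastering variation: variance components and personalised medicine. \emph{Statistics in Medicine} 35, 966--977.

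\bibitem[Wyner(1975)]{wyner1975}
Wyner, A.~D. (1975). The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory} 21, 163--179.

\bibitem[Zhang and Richardson(2025)]{zhang2025}
Zhang, Z. and Richardson, T.~S. (2025). Individual treatment effect: prediction intervals and sharp bounds. arXiv:2506.07469.

\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:C}}\label{app:C}

\emph{Convexity and continuity.} In \eqref{eq:res}, write $f(b)=u(b_0)-v(b_1)$ with $u(a_0)=1$ and $v(a_1)=0$. Clipping $u$ and $v$ to $[0,1]$ does not increase any $f(b)^2$. So $1/r_w(a)$ is the minimum of a compact family of linear functions of $w$, and is therefore concave and continuous. Taking $f=1$ shows that it is at most $1$. Hence $J$ is convex and continuous with values in $[0,\infty]$, and its minimum is attained.

\emph{Upper bounds.} Since $1/r_w(a)\ge w(a)$, we have $C(\pi)\le J(\pi)\le H(\pi)$. For $w>0$, identity \eqref{eq:repro} shows that $w(b)r_w(a)K_a(b)$ is the matrix of the orthogonal projection onto $V$. (The proof of \eqref{eq:repro} does not use this proposition.) Taking the trace gives Foster's identity
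\[
\sum_aw(a)r_w(a)=2m-1 .
\]
Let $w$ be the mixture of $\pi$ and the uniform distribution with weights $1-\lambda$ and $\lambda$. Jensen's inequality gives $J(w)\le\log\{(2m-1)/(1-\lambda)\}$, and we let $\lambda\to0$.

If $\pi$ is uniform, then $J$ is convex and invariant under permutations of either set of outcomes, so the uniform $w$ is a minimizer. For this $w$ the resistance $r_w(a)$ is constant, and Foster's identity gives $r_w(a)=2m-1$.

\emph{Lower bound.} Let $w_0,w_1$ be the marginals of $w$. The choice $f(b)=\one\{b_0=a_0\}$ gives $1/r_w(a)\le w_0(a_0)$. Hence
\[
J(w)\ge-\sum_{y}\pi_0(y)\log w_0(y)\ge H(\pi_0),
\]
and by symmetry $J(w)\ge H(\pi_1)$.

Suppose $C(\pi)=H(\pi_0)$, and let $w$ be a minimizer. Then $w_0=\pi_0$, and $1/r_w(a)=w_0(a_0)$ for every $a$ in the support of $\pi$. For such an $a$ and any $y\ne a_1$, the function $f(b)=\one\{b_0=a_0\}-\lambda\one\{b_1=y\}$ is allowed in \eqref{eq:res}, and
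\[
\sum_bw(b)f(b)^2=w_0(a_0)-2\lambda\,w(a_0,y)+\lambda^2w_1(y).
\]
Taking $\lambda>0$ small forces $w(a_0,y)=0$. Thus the row $w(a_0,\cdot)$, which has positive mass, is concentrated at $a_1$. Each row therefore contains at most one support point of $\pi$, so $Y_1$ is a function of $Y_0$. The case $C(\pi)=H(\pi_1)$ is symmetric. \qed

\end{document}
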